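# Cantor sets and continua of optimal therapies in a delayed HIV model with CTL immune response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of solutions of the optimal control problem of Allali, Harroudi and Torres, which concerns a delayed HIV model with two drugs and quadratic costs. This solution was announced to be unique. We assume that the cost weight of the first drug exceeds an explicit threshold, as it does for the published parameter values and for all sufficiently short treatment periods. We prove that, for every positive delay, every nonempty compact subset of the real line is bi-Lipschitz equivalent to the set of optimal controls for some positive continuous initial function. Next, we show that uniqueness already fails for a constant initial function. Finally, for rational parameters, we obtain a computable initial function for which no optimal control is computable. All these initial functions have a very high viral load.

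## 1 Introduction

The human immunodeficiency virus (HIV) depletes the CD4+ T cells, whose help is needed by the cytotoxic T lymphocytes (CTL) that kill infected cells. Antiretroviral drugs slow this process at a price, and optimal control is a standard way of weighing the two effects. For undelayed models, Fister, Lenhart and McNally [4] and Joshi [5] proved that the optimality system has a unique solution when the treatment period is short. Culshaw, Ruan and Spiteri [3] considered a CTL response that depends on healthy cells, and Rocha, Silva and Torres [8] added a delay. Allali, Harroudi and Torres [1] then included the free virus and a second drug:

$$
\begin{cases}
\dot x=\lambda-dx-\beta(1-u_1)xv,\\
\dot y=\beta(1-u_1(t))\,x(t-\tau)v(t-\tau)-ay-pyz,\\
\dot v=aN(1-u_2)y-\mu v,\\
\dot z=cxyz-hz.
\end{cases}\tag{1}
$$

The variables $x,y,v,z$ stand for healthy cells, infected cells, virus and CTL. All parameters are positive, and the initial function $\phi$ belongs to $C([-\tau,0];\mathbb R_+^4)$. The problem is to maximize

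$$
\mathcal J(u)=\int_0^T\Big(x+z-\frac{A_1}2u_1^2-\frac{A_2}2u_2^2\Big)dt\tag{2}
$$

over the set $U$ of measurable pairs $u=(u_1,u_2):[0,T]\to[0,1]^2$. We write $\mathcal O(\phi)$ for the set of optimal pairs, with the $L^2$ metric.

In [1], it is proved that $\mathcal O(\phi)$ is nonempty, necessary conditions are derived, and a numerical algorithm is proposed. The abstract of [1] also states that the solution is unique, but no proof of this is given. Here we ask how far the existence theorem can be improved. Throughout, we assume

$$
A_1>2\bar x,\qquad \bar x:=\frac\lambda d\,(1-e^{-dT}).\tag{H}
$$

This holds whenever $A_1\ge2\lambda/d$ or $T\le A_1/(2\lambda)$. In particular, it holds for every $T$ with the values $\lambda=1$, $d=0.1$, $A_1=30$ of [1].

Under (H), we show that a subset of $\mathbb R$ is homeomorphic to some $\mathcal O(\phi)$ if and only if it is nonempty and compact. The optimal therapies can therefore form a finite set of any size, an arc, or a Cantor set. The parameters, weights, delay and horizon are fixed in advance, and only $\phi$ is chosen. This is compatible with short-time uniqueness arguments such as those of [4, 5], where the admissible horizon depends on the size of the data.

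Multiple optimal solutions are well known in economics, following Skiba [9]. They have been studied for population models of HIV/AIDS [12], and optimal trajectories that coincide at first and separate later appear in [13]. The closest results we know are those of Pighin [7] and of Christof and Hafemeyer [2], who obtain at least two global solutions of tracking problems by choosing the targets in the cost. Our construction leaves the cost unchanged and prescribes the whole solution set. It uses a particular feature of (1): the present control $u_1(t)$ multiplies the past incidence, so the initial function acts as a control coefficient on $[0,\tau]$.

Section 2 reduces the model at high viral load. Section 3 constructs the sets of optimal pairs, and Section 4 draws a consequence for numerical methods. We conclude in Section 5.

## 2 Analysis of the model at high viral load

Let $\varepsilon>0$ be small. We consider initial functions of the form

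$$
x(\theta)=\varepsilon,\quad y(\theta)=\frac b\varepsilon,\quad
v(\theta)=\frac1\varepsilon+\frac1{\beta\varepsilon^3}\,\varphi\Big(\frac{\theta+\tau}\varepsilon\Big),\quad z(\theta)=z_0.\tag{3}
$$

Here $b,z_0\ge0$, the function $\varphi\ge0$ is continuous on $[0,\infty)$ and vanishes on $[L,\infty)$, and $\varepsilon L\le\min(\tau,T)$. The profile $\varphi$ describes a short burst of infections at time $-\tau$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They are independent of $\varepsilon$, of the controls, and of the data within the stated bounds. The words "for small $\varepsilon$" carry the same uniformity.

### 2.1 Existence and bounds of solutions

**Lemma 1.** *Each set $\mathcal O(\phi)$ is nonempty and compact. If $\phi_j\to\phi$ uniformly and $u^j\in\mathcal O(\phi_j)$, then a subsequence of $(u^j)$ converges in $L^2$ to an element of $\mathcal O(\phi)$, and the corresponding states converge uniformly.*

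*Proof.* Solutions of (1) are nonnegative. The first equation bounds $x$, and Gronwall's lemma then bounds $y,v$ and finally $z$ on $[0,T]$. These bounds are uniform for $u\in U$ and bounded $\phi$, so the states are equi-Lipschitz.

Since (1) is affine in $u$, the states converge uniformly when the initial functions converge uniformly and the controls converge weakly. Hence $\mathcal J$ is upper semicontinuous for this convergence, and it attains its maximum on the weakly compact set $U$.

Pass to a subsequence along which $u^j\rightharpoonup u$. For every $\tilde u\in U$,

$$
\mathcal J_\phi(u)\ge\limsup\mathcal J_{\phi_j}(u^j)\ge\liminf\mathcal J_{\phi_j}(u^j)\ge\mathcal J_\phi(\tilde u).
$$

Thus $u$ is optimal. Taking $\tilde u=u$ shows that the quadratic costs converge, so $u^j\to u$ strongly. The choice $\phi_j=\phi$ gives compactness. ∎

The next lemma is the only place where (H) is used.

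**Lemma 2.** *There are constants $\gamma_0,C_0,\rho_0>0$, depending only on the parameters of (1)–(2), with the following properties for small $\varepsilon$ and data (3). For every $u\in U$,*

$$
\int_0^Tx\,dt\le\Big(\frac{A_1}2-\gamma_0\Big)\int_0^Tu_1^2\,dt+C_0\varepsilon,
\qquad y\le\frac{C_0}\varepsilon\,(1+b+\|\varphi\|_1).\tag{4}
$$

*If $u$ is optimal and $\int_0^Tz\,dt\le\varepsilon$, then $\mathcal J(u)\le(C_0+1)\varepsilon$ and $\|u\|_2\le\rho_0\sqrt\varepsilon$.*

*Proof.* On $[0,T]$ we have $x\le\bar x+\varepsilon$ and $v\ge e^{-\mu T}/\varepsilon$. By (H), we can fix $\sigma\in(0,1)$ and $\gamma_0>0$ such that $\bar x+\varepsilon\le\sigma^2(A_1/2-\gamma_0)$ for small $\varepsilon$. Then $x\le(A_1/2-\gamma_0)u_1^2$ wherever $u_1\ge\sigma$. On the remaining set, the first equation gives

$$
\frac{\beta(1-\sigma)e^{-\mu T}}\varepsilon\int_{\{u_1<\sigma\}}x\,dt\le\int_0^T\beta(1-u_1)xv\,dt\le\varepsilon+\lambda T.
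$$

This proves the first bound in (4). The second follows by Gronwall's lemma from

$$
y(t)\le\frac{b+\|\varphi\|_1}\varepsilon+\beta T+\beta(\bar x+1)\int_0^tv,\qquad v(t)\le\frac1\varepsilon+aN\int_0^ty .
$$

Finally, an optimal pair with $\int z\le\varepsilon$ satisfies

$$
0\le\mathcal J(0)\le\mathcal J(u)\le(C_0+1)\varepsilon-\min(\gamma_0,A_2/2)\|u\|_2^2 .\qquad∎
$$

### 2.2 The rescaled problem

From here to the end of Section 3.2, we take $z_0=e^{-1/\varepsilon^2}$. Put

$$
X=x/\varepsilon,\quad Y=\varepsilon y,\quad V=\varepsilon v,\quad Z=z/\varepsilon^2,\quad \eta_i=1-u_i,\quad w_i(s)=u_i(\varepsilon s),
$$

and $q=(1-w_1)\varphi$. System (1) becomes

$$
\begin{cases}
\varepsilon\dot X=\lambda-\varepsilon dX-\beta\eta_1XV, & X(0)=1,\\
\dot Y=\varepsilon^{-1}q(t/\varepsilon)+\varepsilon\beta\eta_1(XV)_\tau-aY-\varepsilon^2pYZ, & Y(0)=b,\\
\dot V=aN\eta_2Y-\mu V, & V(0)=1,\\
\dot Z=(cXY-h)Z, & Z(0)=z_0/\varepsilon^2\le1,
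\end{cases}\tag{5}
$$

where $(XV)_\tau$ equals $1$ for $t\le\tau$ and $X(t-\tau)V(t-\tau)$ afterwards.

We now regard $q$ as an independent variable and allow complex data

$$
\omega=(b,q,w_1,w_2)\in E:=\mathbb C\times L^1(0,L)\times L^1(0,T/\varepsilon)^2 .
$$

We give $E$ the norm $\|\omega\|=|b|+\|q\|_1+\|w_1\|_*+\|w_2\|_*$, where

$$
\|w\|_*=\inf\{\|\xi\|_1+\|\zeta\|_2:\ w=\xi+\zeta\}.
$$

For every interval $J$, we have

$$
\int_J|w|\,ds\le\|w\|_*\max(1,\sqrt{|J|}).\tag{6}
$$

Define the total inoculum $M(\omega)=b+\int_0^Lq\,ds$ and the functions

$$
\vartheta(t)=aN\int_0^te^{-\mu(t-r)-ar}dr,\qquad
G(M)=\frac\lambda{\beta A_1}\int_0^T\frac{dt}{e^{-\mu t}+M\vartheta(t)} .
$$

The following result says that the benefit of a therapy is $G(M)$, up to a small remainder

$$
\mathcal R(\omega)=\frac1{A_1}\int_0^T(X+\varepsilon Z)\,dt-G(M(\omega)).
$$

**Lemma 3.** *Fix $L,R>0$. For small $\varepsilon$, the function $\mathcal R$ is defined and holomorphic on*

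$$
\Omega=\{\omega:\|\omega\|<R+1,\ \operatorname{Re}M(\omega)>0\}.
$$

*On the convex set $\Omega_0=\{\omega\text{ real}:\|\omega\|\le R,\ M(\omega)\ge1\}$, it satisfies $\|D^j\mathcal R\|\le C\sqrt\varepsilon$ for $0\le j\le3$.*

*Proof.* Let $\omega\in\Omega$. Put $V_*(t)=e^{-\mu t}+M\vartheta(t)$ and $\nu=e^{-\mu T}/2$, so that $\operatorname{Re}V_*\ge2\nu$. Consider the largest initial subinterval of $[0,T]$ on which the solution exists with $|Y|<R+2$ and $|V-V_*|<\nu$. For $r\le t$ in this interval and $\ell=(t-r)/\varepsilon$, inequality (6) gives

$$
\frac1\varepsilon\operatorname{Re}\int_r^t\eta_1V\ \ge\ \nu\ell-C\max(1,\sqrt\ell)\ \ge\ \frac{\nu\ell}2-C.\tag{7}
$$

Variation of constants yields $|X|\le C$, and then $|Z|\le C$. Also, (6) gives $\int_0^T|u_i|\,dt\le C\sqrt\varepsilon$. Therefore

$$
Y(t)=be^{-at}+\int_0^{t/\varepsilon}e^{-a(t-\varepsilon s)}q(s)\,ds+O(\varepsilon).
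$$

It follows that $|Y|\le R+1+C\varepsilon$, and that $Y=Me^{-at}+O(\varepsilon)$ for $t\ge\varepsilon L$. The third equation now gives $|V-V_*|\le C\sqrt\varepsilon$. For small $\varepsilon$, these estimates improve both defining inequalities, so they hold on all of $[0,T]$.

The first equation can be written as

$$
X=\frac\lambda{\beta V}+u_1X-\frac{\varepsilon(dX+\dot X)}{\beta V}.
$$

We integrate it, treating $\dot X/V$ by parts and using $\int_0^T|\dot V|\le C$. This gives $|\mathcal R|\le C\sqrt\varepsilon$ on $\Omega$.

The integral form of (5) is polynomial in the state and in $\omega$. Its derivative in the state is the identity minus a Volterra operator, which is invertible. Hence $\mathcal R$ is holomorphic by the implicit function theorem. Since $\Omega$ contains the open unit ball around each point of $\Omega_0$, Cauchy's estimates complete the proof. ∎

Let $A=A_2/A_1$. Identifying partial derivatives with functions of $s$, we set

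$$
\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2)=\big(-\partial_q\mathcal R,\ \partial_{w_1}\mathcal R,\ A^{-1}\partial_{w_2}\mathcal R\big).
$$

Let $F=L^\infty(0,L)\times L^\infty(0,T/\varepsilon)^2$, normed by the largest of the three supremum norms and the $L^2$ norms of the last two components. Since $\|w\|_*\le\min(\|w\|_1,\|w\|_2)$, Lemma 3 and duality give, for $\Gamma$ as a map into $F$,

$$
\|D^j\Gamma\|\le C\sqrt\varepsilon\quad\text{on }\Omega_0,\qquad j=0,1,2.\tag{8}
$$

### 2.3 The adjoint equations

We shall need to know that the constraints $u_i\ge0$ create no corners.

**Lemma 4.** *For small $\varepsilon$, let $\omega\in\Omega_0$ satisfy $b\ge0$, $q\ge0$ and $|w_i|\le1$. Then the components of $\Gamma(\omega)$ are continuous in $s$, and $\Gamma_1,\Gamma_2\ge0$.*

*Proof.* The adjoint system of (5) is

$$
\begin{aligned}
-\varepsilon\dot P_1&=1-(\varepsilon d+\beta\eta_1V)P_1+\varepsilon(\beta VQ+cYZP_4),\\
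-\dot P_2&=-(a+\varepsilon^2pZ)P_2+aN\eta_2P_3+\varepsilon cXZP_4,\\
-\dot P_3&=-\mu P_3-\beta X(\eta_1P_1-\varepsilon Q),\\
-\dot P_4&=1+(cXY-h)P_4-\varepsilon pYP_2,
\end{aligned}\tag{9}
$$

with $P_i(T)=0$. Here $Q(t)=(\eta_1P_2)(t+\tau)$ for $t\le T-\tau$, and $Q=0$ afterwards. Multiply the linearized equations (5) by $P_1,P_2,P_3,\varepsilon P_4$ and integrate by parts. With $t=\varepsilon s$, we obtain

$$
\Gamma_0=G'(M)-\frac{P_2}{A_1},\qquad
\Gamma_1=\frac{\varepsilon\beta}{A_1}\big(XVP_1-\varepsilon(XV)_\tau P_2\big),\qquad
\Gamma_2=-\frac{\varepsilon aN}{A_2}\,YP_3 .\tag{10}
$$

These functions are continuous.

By (7), $\|P_1\|_\infty\le C(1+\varepsilon\|P_2\|_\infty+\varepsilon\|P_4\|_\infty)$. Gronwall's lemma bounds $P_2,P_3,P_4$ by $C(1+\|P_1\|_\infty)$. So all $P_i$ are bounded by $C$ for small $\varepsilon$, and $|P_2(t)|\le C(T-t)$.

The source term in the first equation of (9) is then at least $1/2$, whence

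$$
P_1(t)\ge\frac{1-e^{-C(T-t)/\varepsilon}}{2C}\ge\gamma(T-t).
$$

We also have $V\ge\nu$, and (5) gives $X\ge\gamma$ and $Y\ge0$. Thus $\Gamma_1\ge0$ for small $\varepsilon$. Finally,

$$
-P_3(t)=\beta\int_t^Te^{-\mu(r-t)}X(\eta_1P_1-\varepsilon Q)\,dr .
$$

If $t\ge T-\tau$, the integrand is nonnegative. If $0\le t<T-\tau$, the right-hand side is at least

$$
\gamma\int_{T-\tau}^T\eta_1(r)(T-r)\,dr-C\varepsilon\ \ge\ \frac{\gamma\tau^2}2-C\sqrt\varepsilon>0 .
$$

Hence $\Gamma_2\ge0$. ∎

## 3 Optimal control

### 3.1 The optimality system

Fix $L>0$, $B\ge1$ and $\rho\ge\rho_0$, and take $R=B+2BL+2\rho$. Consider data (3) with $1\le b\le B$ and $0\le\varphi\le B$. Put

$$
W=\{w=(w_1,w_2):0\le w_i\le1,\ \|w\|_2\le\rho\},\qquad \omega[w]=(b,(1-w_1)\varphi,w_1,w_2).
$$

For $w\in W$, we have $\omega[w]\in\Omega_0$. Writing $M[w]=M(\omega[w])$, we obtain

$$
\frac{\mathcal J}{\varepsilon A_1}=G(M[w])+H(w),\qquad H(w)=\mathcal R(\omega[w])-\frac12\|w_1\|_2^2-\frac A2\|w_2\|_2^2.\tag{11}
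$$

Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. For a real number $\kappa$, consider the equations

$$
w_1=\Pi\big((\kappa+\Gamma_0)\varphi+\Gamma_1\big),\qquad w_2=\Pi(\Gamma_2),\qquad\text{with }\Gamma=\Gamma(\omega[w]).\tag{12}
$$

Terms containing $\varphi$ are understood to vanish for $s>L$.

**Lemma 5.** *For small $\varepsilon$, the following hold.*

1. *Every optimal pair, written in the variable $s$, belongs to $W$ and solves (12) with $\kappa=-G'(M[w])$.*
2. *For each $\kappa$, a solution of (12) in $W$ is the unique maximizer of $H-\kappa M$ on $W$.*

*Proof.* By (4), every control gives $z\le\exp(-\varepsilon^{-2}+C\varepsilon^{-1})$, so $\int z\le\varepsilon$. Lemma 2 then places every optimal pair in $W$. The $L^2$ gradient of $H-\kappa M$ is

$$
\big((\kappa+\Gamma_0)\varphi+\Gamma_1-w_1,\ A(\Gamma_2-w_2)\big).
$$

So (12) is the first-order condition for $H-\kappa M$ under the constraints $0\le w_i\le1$. When $\kappa=-G'(M[w])$, it is also the first-order condition for (11). This proves the first claim.

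The map $w\mapsto\omega[w]$ is affine, and its linear part has norm at most $C$ from $L^2$ to $E$. By Lemma 3, $H$ is strictly concave on $W$ for small $\varepsilon$. Since $M$ is affine, the second claim follows. ∎

### 3.2 The set of optimal control pairs

We can now state the main result.

**Theorem 1.** *Assume (H), and let $K\subset\mathbb R$ be nonempty and compact. There are a strictly positive continuous initial function $\phi$ and a bi-Lipschitz bijection $\kappa\mapsto u^\kappa$ from $K$ onto $\mathcal O(\phi)$. Each $u^\kappa$ is continuous, and*

$$
\{t:u_1^\kappa(t)=1\}=[0,t^*(\kappa)],
$$

*where $t^*$ is positive, increasing and bi-Lipschitz on $K$.*

By Lemma 1, neither hypothesis on $K$ can be dropped.

To explain the construction, suppose that $\mathcal R$ were zero. Then (12) would read $w_1=\min(1,\kappa\varphi)$. The resulting inoculum is a convex function of $\kappa$, whose second derivative we can prescribe through the distribution of the values of $\varphi$. This allows us to prescribe the maximizers. Since an arbitrarily small remainder could destroy their ties, we correct $\varphi$ by a fixed point argument.

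*Proof.* **Step 1: the target.** On $[1,\infty)$ we have $G'<0$, $G''>0$ and $G'''<0$, and $G'(M)\to0$ as $M\to\infty$. The inverse function

$$
m=(-G')^{-1}:(0,-G'(1)]\to[1,\infty)
$$

satisfies $m'=-1/G''<0$ and $m''=-G'''/(G'')^3>0$. Fix

$$
0<\kappa_0<\alpha_0<\alpha_1<\kappa_1<-G'(1),\qquad I=[\kappa_0,\kappa_1].
$$

After an increasing affine change, we may write $K=[\alpha_0,\alpha_1]\setminus\bigcup_i(l_i,r_i)$, with at most countably many intervals $(l_i,r_i)\subset I$. Put

$$
f(\kappa)=c_0\Big((\alpha_0-\kappa)_+^4+(\kappa-\alpha_1)_+^4+\sum_i2^{-i}(\kappa-l_i)_+^4(r_i-\kappa)_+^4\Big),\qquad c_0>0.\tag{13}
$$

Then $f\in C^3(I)$ is nonnegative, has zero set $K$, and satisfies

$$
f'(\kappa_0)<0<f'(\kappa_1),\qquad f''(\kappa_0)\ge0.\tag{14}
$$

Let $m_f=m+f'$ and $n_*=-m_f'$. Choose $c_0$ so small that $n_*>0$ and $n_*'<0$ on $I$. We shall find $b$ and $\varphi$ such that (12) has a solution with inoculum exactly $m_f(\kappa)$ for every $\kappa\in I$.

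Fix $\delta>0$ with

$$
\kappa_1\delta\le f'(\kappa_1),\qquad 2\delta\le n_*(\kappa_1),\qquad 2\delta\le\min_I|n_*'|.
$$

In Section 3.1, take

$$
L=\kappa_1^2(n_*(\kappa_0)+3\delta),\qquad B=\max(m_f(\kappa_1),2/\kappa_0),\qquad\rho=\max(\rho_0,\sqrt L+2).
$$

All these constants are chosen before $\varepsilon$.

**Step 2: trial profiles.** Let $F_c\subset F$ be the closed real subspace of continuous triples. Let $\mathcal X$ consist of the pairs $(n,g)$ such that

- $n:I\to\mathbb R$ satisfies $\|n-n_*\|_\infty\le\delta$ and $\operatorname{Lip}(n-n_*)\le\delta$;
- $g=(g_0,g_1,g_2)\in C^1(I;F_c)$ satisfies $\|g\|_{C^1}\le\varepsilon^{1/4}$ and $\operatorname{Lip}(g')\le\varepsilon^{1/4}$.

Primes on $g$ denote derivatives in $\kappa$. The space $\mathcal X$ is complete for the metric

$$
\operatorname{dist}\big((n,g),(\tilde n,\tilde g)\big)=\|n-\tilde n\|_\infty+\varepsilon^{-1/4}\|g-\tilde g\|_{C^1}.
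$$

Let $(n,g)\in\mathcal X$. Then $n(\kappa_1)\ge\delta$ and $-C\le n'\le-\delta$ almost everywhere. So the function

$$
S(\kappa)=-\int_{\kappa_0}^\kappa r^2n'(r)\,dr=\kappa_0^2n(\kappa_0)-\kappa^2n(\kappa)+2\int_{\kappa_0}^\kappa rn(r)\,dr\tag{15}
$$

is increasing and bi-Lipschitz. Let $k=S^{-1}$ on $[0,S(\kappa_1)]$, and $k=\kappa_1$ afterwards.

Let $\chi$ equal $1$ up to the point $S(\kappa_1)+\kappa_1^2(n(\kappa_1)-\delta)$, decrease linearly to $0$ over a further length $3\kappa_1^2\delta$, and vanish afterwards. Its support lies in $[0,L]$, and a change of variables gives

$$
\int_{S(\kappa)}^L(\chi/k)^2ds=\big(n(\kappa)-n(\kappa_1)\big)+\big(n(\kappa_1)-\delta\big)+\delta=n(\kappa).\tag{16}
$$

For $0\le s\le L$, define

$$
\Phi(\kappa,s)=\frac{1-g_1(\kappa,s)}{\kappa+g_0(\kappa,s)},\qquad\varphi(s)=\chi(s)\,\Phi(k(s),s),
$$

and extend $\varphi$ by zero. For small $\varepsilon$, the profile $\varphi$ is continuous, $0\le\varphi\le B$, and

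$$
\varphi-\frac\chi k=-\chi\,\frac{g_0+kg_1}{k(k+g_0)}=O(\varepsilon^{1/4}),\tag{17}
$$

where $g_0,g_1$ are evaluated at $(k(s),s)$. For $\kappa\in I$, put

$$
w_1^\kappa=\min\big(1,(\kappa+g_0(\kappa))\varphi+g_1(\kappa)\big),\qquad w_2^\kappa=g_2(\kappa),\qquad q^\kappa=(1-w_1^\kappa)\varphi.
$$

For $s\le L$, we have $w_1^\kappa(s)=1$ exactly when $\varphi(s)\ge\Phi(\kappa,s)$. For $s>L$, we have $w_1^\kappa=g_1<1$. Since $\Phi$ is strictly decreasing in $\kappa$,

$$
\{s:w_1^\kappa(s)=1\}=[0,S(\kappa)]\qquad(\kappa_0\le\kappa<\kappa_1).\tag{18}
$$

Finally, set

$$
b=m_f(\kappa_1)-\int_0^Lq^{\kappa_1}ds,\qquad\omega(\kappa)=(b,q^\kappa,w_1^\kappa,w_2^\kappa).
$$

By (17),

$$
\int_0^Lq^{\kappa_1}ds=\frac1{\kappa_1}\int_0^L\chi(1-\chi)\,ds+O(\varepsilon^{1/4})=\frac{\kappa_1\delta}2+O(\varepsilon^{1/4}).
$$

The choice of $\delta$ therefore gives

$$
1<m(\kappa_1)<b\le B.\tag{19}
$$

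Moreover, $|w_i^\kappa|\le1$, $0\le q^\kappa\le2B$ and $\|w^\kappa\|_2\le\rho$. So $\omega(\kappa)$ lies in $\Omega_0$ and satisfies the hypotheses of Lemma 4.

**Step 3: the fixed point.** By (18), for each $s$ and almost every $\kappa$,

$$
\partial_\kappa w_1^\kappa=\mathbf 1_{\{s>S(\kappa)\}}\big[(1+g_0')\varphi+g_1'\big].\tag{20}
$$

The bracket is bounded by $C$ in both $L^\infty$ and $L^2$. When $\kappa$ changes to $\tilde\kappa$, the change of the indicator contributes at most $C|\kappa-\tilde\kappa|$ in $L^1$. The change of the bracket contributes at most $C|\kappa-\tilde\kappa|$ in $L^2$. The norm $\|\cdot\|_*$ accommodates both, so

$$
\omega\in C^1(I;E),\qquad\|\omega'\|_\infty+\operatorname{Lip}(\omega')\le C.\tag{21}
$$

Define a map $\mathcal T(n,g)=(\hat n,\hat g)$ by

$$
\hat n=n_*+n+\frac d{d\kappa}M(\omega(\kappa)),\qquad\hat g(\kappa)=\Gamma(\omega(\kappa)).
$$

By Lemma 4, $\hat g$ takes values in $F_c$. By (8) and (21), $\|\hat g\|_{C^1}+\operatorname{Lip}(\hat g')\le C\sqrt\varepsilon$. From (16) and (20),

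$$
\hat n(\kappa)-n_*(\kappa)=\int_{S(\kappa)}^L\Big[(\chi/k)^2-\varphi^2-\varphi^2g_0'(\kappa)-\varphi g_1'(\kappa)\Big]ds.\tag{22}
$$

The integrand and its Lipschitz constant in $\kappa$ are $O(\varepsilon^{1/4})$. Hence the supremum norm and the Lipschitz constant of $\hat n-n_*$ are $O(\varepsilon^{1/4})$. Thus $\mathcal T$ maps $\mathcal X$ into itself for small $\varepsilon$.

Now compare two elements of $\mathcal X$, and write $\Delta_n=\|n-\tilde n\|_\infty$ and $\Delta_g=\|g-\tilde g\|_{C^1}$.

- By (15) and $S'\ge\kappa_0^2\delta$, the functions $S$, $k$ and $\chi$ change by at most $C\Delta_n$ uniformly.
- By (17), $\varphi-\chi/k$ changes by at most $C(\varepsilon^{1/4}\Delta_n+\Delta_g)$. The same bound then holds for the integrand in (22), and for $\hat n$.
- Both $\varphi$ and $b$ change by at most $C(\Delta_n+\Delta_g)$. Splitting (20) as before gives the same bound for $\omega$ in $C^1(I;E)$.
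- By (8) and the convexity of $\Omega_0$, $\hat g$ changes by at most $C\sqrt\varepsilon(\Delta_n+\Delta_g)$ in $C^1$.

Thus $\mathcal T$ has Lipschitz constant at most $C\varepsilon^{1/4}$, which is below $1/2$ for small $\varepsilon$.

Let $(n,g)$ be its fixed point, and let $\phi$ be the initial function (3) with the corresponding $b$ and $\varphi$. The identity $\hat n=n$ says that $M(\omega(\kappa))$ has derivative $m_f'$. By the choice of $b$,

$$
M[w^\kappa]=m_f(\kappa)\qquad(\kappa\in I).\tag{23}
$$

The identity $\hat g=g$ and Lemma 4 give $g_1,g_2\ge0$. So $w^\kappa$ belongs to $W$ and solves (12).

**Step 4: every optimal pair is one of the $w^\kappa$.** Let $w$ be optimal for $\phi$. By Lemma 5, it lies in $W$ and solves (12) for a number $\kappa>0$ with

$$
M[w]=m(\kappa).\tag{24}
$$

By (19), $M[w]\ge b>m(\kappa_1)$, so $\kappa<\kappa_1$.

Suppose that $\kappa<\kappa_0$. Since $k\ge\kappa_0$, equations (8), (12) and (17) give, uniformly on $[0,L]$,

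$$
w_1=\kappa\chi/k+O(\varepsilon^{1/4}),\qquad w_1^{\kappa_0}=\kappa_0\chi/k+O(\varepsilon^{1/4}).
$$

By (22), the fixed point satisfies $n=n_*+O(\varepsilon^{1/4})$. Using (16) and (23), we obtain

$$
M[w]=m_f(\kappa_0)+(\kappa_0-\kappa)\,n_*(\kappa_0)+O(\varepsilon^{1/4}).
$$

By (14), $n_*(\kappa_0)\le-m'(\kappa_0)$. The convexity of $m$ now gives

$$
M[w]\le m(\kappa)+f'(\kappa_0)+C\varepsilon^{1/4}<m(\kappa)
$$

for small $\varepsilon$, which contradicts (24).

Hence $\kappa\in I$, and Lemma 5 gives $w=w^\kappa$. Comparing (23) with (24), we find $f'(\kappa)=0$.

**Step 5: comparison of the values.** We use a scalar instance of Toland's duality [11]. Define

$$
\Theta(\kappa)=\big[G(m(\kappa))+\kappa m(\kappa)\big]+\big[H(w^\kappa)-\kappa m_f(\kappa)\big].
$$

The first bracket has derivative $m$. By Lemma 5, the second equals $\max_W(H-\kappa M)$. It is therefore convex, with the continuous subgradient $-m_f$, which is its derivative. Thus $\Theta'=-f'$, and $\Theta=\Theta_0-f$ for a constant $\Theta_0$.

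Let $u^\kappa(t)=w^\kappa(t/\varepsilon)$. By (11) and (23),

$$
\mathcal J(u^\kappa)=\varepsilon A_1\big(\Theta_0-f(\kappa)\big)\qquad\text{whenever }f'(\kappa)=0.\tag{25}
$$

Each point of $K$ is an interior minimum of $f$, so $f=f'=0$ on $K$, while $f>0$ elsewhere. An optimal pair exists by Lemma 1, and (25) applies to it by Step 4. It follows that

$$
\mathcal O(\phi)=\{u^\kappa:\kappa\in K\}.
$$

The map $\kappa\mapsto w^\kappa$ is Lipschitz into $L^2$, by (20) and $w_2^\kappa=g_2(\kappa)$. Its inverse is Lipschitz, because $m_f'<0$ and

$$
|m_f(\kappa)-m_f(\tilde\kappa)|\le\|\varphi\|_2\|w^\kappa-w^{\tilde\kappa}\|_2 .
$$

Finally, (18) gives $t^*=\varepsilon S$. ∎

**Remark 1.** The proof works for a small multiple of any nonnegative $C^3$ function $f$ that satisfies (14) and has a zero. Every critical point of $f$ then gives a solution of the first-order conditions, with value (25). Under (H), these conditions can thus have infinitely many nonoptimal solutions even when the optimal pair is unique.

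### 3.3 Constant initial functions

The simulations in [1] start from constant initial functions. Uniqueness fails in this class too, through a different mechanism: a substantial treatment that raises the CTL population can tie with almost no treatment.

**Theorem 2.** *Assume (H), and allow $\tau\ge0$. There is $\gamma>0$ such that, for every small $\varepsilon$, some constant initial function $(\varepsilon,1/\varepsilon,1/\varepsilon,z_0)$ with $z_0>0$ has optimal pairs $u$ and $\tilde u$ satisfying*

$$
\|u\|_2\le\rho_0\sqrt\varepsilon,\qquad\|\tilde u_1\|_2\ge\gamma .
$$

*Proof.* These data are (3) with $b=1$ and $\varphi=0$. Lemmas 1 and 2 apply to them also when $\tau=0$.

Let $\mathcal Z_-$ be the set of $z_0\in[0,1]$ for which some optimal pair has $\int z\le\varepsilon$, and define $\mathcal Z_+$ likewise with $\int z\ge\varepsilon$. By Lemma 1, these sets are closed and cover $[0,1]$. Clearly $0\in\mathcal Z_-\setminus\mathcal Z_+$. Also $1\in\mathcal Z_+$, because $z\ge z_0e^{-hT}$. By connectedness, the sets have a common point $z_0>0$. Let $u$ and $\tilde u$ be corresponding optimal pairs.

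By Lemma 2, $\|u\|_2\le\rho_0\sqrt\varepsilon$ and the optimal value is at most $1$. Consequently, the constant pair $(1,0)$ has $\int z\le1+A_1T/2$. Along its trajectory,

$$
y(t)=\frac1\varepsilon\exp\Big(-at-p\int_0^tz\Big)\ge\frac\gamma\varepsilon,\qquad x(t)\ge\frac\lambda d(1-e^{-dt}).
$$

Hence $z\ge z_0e^{\gamma/\varepsilon-hT}$ on $[T/2,T]$, which forces $z_0\le Ce^{-\gamma/\varepsilon}$.

Along the trajectory of $\tilde u$, the second bound in (4) gives

$$
\varepsilon\le\int_0^Tz\,dt\le Tz_0\exp\Big(\frac C\varepsilon\int_0^Tx\,dt\Big).
$$

So $\int x$ is bounded below by a positive constant for small $\varepsilon$. By the first bound in (4), so is $\|\tilde u_1\|_2$. ∎

## 4 Limits of numerical computation

The construction also limits how far the algorithm of [1] can be improved. A continuous function is called *computable* if an algorithm produces, for each $j$, a rational piecewise linear approximation with uniform error at most $2^{-j}$. A control pair is *$L^2$-computable* if the same holds with the $L^2$ error. A real number is computable if rational approximations can be produced in the same way.

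We use a result of Kreisel and Lacombe [6]: there is a computable sequence of open rational intervals, of total length less than $1$, that covers every computable point of $[0,1]$. The next result transfers to (1)–(2) Specker's example [10] of a computable function with no computable maximizer.

**Theorem 3.** *Assume (H), and suppose that all parameters of (1)–(2), including $\tau>0$ and $T$, are rational. There is a strictly positive computable initial function for which no optimal pair is $L^2$-computable.*

*Proof.* In the proof of Theorem 1, take $\kappa_0,\alpha_0,\alpha_1,\kappa_1$ rational. Transport the above intervals by the increasing affine map from $[0,1]$ onto $[\alpha_0,\alpha_1]$, intersect them with $(\kappa_0,\kappa_1)$, and use the resulting intervals in (13). The set $K$ is then nonempty and compact, and it contains no computable point. Choose $c_0$, $\delta$ and $\varepsilon$ rational. The functions $G'$, $m_f$ and $n_*$ are computable.

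Iterate $\mathcal T$ from $(n_*,0)$. Each iterate $(n,g,g')$ can be computed from the preceding one to any prescribed uniform accuracy. Indeed, Step 2 and (22) use only elementary operations, integration, and inversion of a strictly increasing function. By (10), $\hat g$ is obtained by solving (5) and (9). These are polynomial systems with computable continuous coefficients and bounded solutions, so Picard iteration solves them with an effective error bound. Difference quotients then give $\hat g'$ with an effective error bound, because $\operatorname{Lip}(\hat g')\le1$.

The contraction factor is at most $1/2$, so the fixed point is computable. Hence so are $b$, $\varphi$ and $\phi$. If an optimal pair $u^\kappa$ were $L^2$-computable, then

$$
\kappa=-G'\Big(b+\int_0^L(1-w_1^\kappa)\varphi\,ds\Big)
$$

would be a computable point of $K$, a contradiction. ∎

**Remark 2.** Theorem 3 applies to the parameter values of [1]. It rules out approximating an optimal pair with guaranteed, arbitrarily small error. It does not prevent the computation of controls whose *value* is nearly optimal.

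## 5 Conclusion

Under (H), the existence theorem of [1] cannot be strengthened to uniqueness, finiteness, countability or connectedness of the set of optimal therapies. Every nonempty compact subset of the line occurs as this set, up to bi-Lipschitz equivalence, and its points correspond to the optimal times for leaving the full dose of the first drug. Uniqueness fails even for constant initial functions, and for rational parameters all optimal therapies can be noncomputable.

Our initial functions are extreme, with very few healthy cells and a very high viral load, so the results do not decide uniqueness at the particular initial values simulated in [1]. We also do not know whether (H) can be removed, or whether the set of optimal pairs can have dimension greater than one.
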